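# The Power of Gaussian Auto-Encoding Knockoff Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

The auto-encoding knockoff generator of Liu & Zheng (2018) controls the false discovery rate (FDR) when its encoder and decoder are nearly compatible. We ask how much power is left once a variational autoencoder (VAE) meets this requirement. We answer this for smooth non-Gaussian features, allowing any latent dimension and any networks. The standard VAE has no power left, even against signals of fixed size. With a learned prior and a full encoder covariance, the detection boundary is $n^{-3/8}$. For this class we find the exact asymptotic constant of the best compatibility error, which is a squared distance to the cone of sums of squares. If the decoder variances may also depend slightly on the code, signals of size $n^{-1/2+\epsilon}$ become detectable.

## 1 Introduction

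A variable selection method is useful to a scientist if it makes few false discoveries and still makes some true ones. Model-X knockoffs (Barber & Candès, 2015; Candès et al., 2018) secure the first goal by comparing each feature with a synthetic control. The second goal needs the control to differ appreciably from the feature. We study whether a VAE can serve both.

We observe $n$ i.i.d. copies of $(X,Y)$, where $X\in\mathbb R^p$ and $Y$ depends on $X$ only through $X_S$.

**Definition 1.1.** $\tilde X$ is a knockoff of $X$ if $\tilde X\perp Y\mid X$ and swapping any $X_j$ with $\tilde X_j$ preserves the law of $(X,\tilde X)$.

Statistics $W_1,\dots,W_p$ have the flip-sign property if swapping the $j$th pair of columns negates $W_j$ and fixes the others. At level $q$, Knockoff+ selects
$$\hat S=\{j:W_j\ge t^*\},\qquad t^*=\min\Big\{t\in\{|W_j|\}_j\setminus\{0\}:\frac{1+\#\{j:W_j\le -t\}}{\#\{j:W_j\ge t\}}\le q\Big\}.$$
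Its FDR is at most $q$ whenever the law of $W$ is invariant under sign changes of the null coordinates (Candès et al., 2018, Theorem 3.4).

Liu & Zheng (2018) encode $X$ into a code $Z$ and decode $Z$ with independent noise. Related constructions appear in Gimenez et al. (2018) and Berti et al. (2021). Using Barber et al. (2018), Liu and Zheng bound the FDR when the encoder and decoder are approximately compatible. They implement the method with a VAE (Kingma & Welling, 2014). Romano et al. (2018, Section 8.2) report that their own attempts with VAEs were seriously limited in power.

The closest theory concerns the VAE itself. Building on Arnold & Strauss (1991), Shekhovtsov et al. (2022) show that exact compatibility with a constant decoder variance $\sigma^2$ forces Gaussian data. Their approximate version is for finite spaces. Dai & Wipf (2019) show that compatibility can be approached as $\sigma\to0$, and Reizinger et al. (2022) study that limit for diagonal encoders. But $\tilde X\to X$ in that limit, so power depends on the rate of approach.

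In this paper we obtain the following rates for three nested classes of generators.

| Generator | Smallest compatibility gap | Detectable signal size |
|---|---|---|
| Standard VAE | at least $c\sigma^2$ | no bounded signal |
| Any prior and Gaussian encoder | $(\Gamma+o(1))\sigma^8$, with $\Gamma$ explicit | exactly those $\gg n^{-3/8}$ |
| Also code-dependent variances | $O(\sigma^N)$ for every $N$ | $n^{-1/2+\epsilon}$ |

Throughout, $p$ is fixed and $X$ has a non-Gaussian density $\pi=e^\ell$. We assume that $X$ has all moments and that $\ell$ is smooth, with $\ell$ and all its derivatives of polynomial growth.

## 2 Gaussian Knockoff Generators and Their Compatibility Gap

> **Algorithm 1.** Given measurable functions $m(x)\in\mathbb R^d$, $A(x)\succ0$, $f(z)\in\mathbb R^p$ and $\sigma_j(z)>0$, treat each observation independently.
> 1. Draw $Z$ from the encoder $Q_X=\mathcal N(m(X),A(X)^{-1})$.
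> 2. Draw $\tilde X$ from the decoder $D_Z=\bigotimes_j\mathcal N(f_j(Z),\sigma_j(Z)^2)$.

The generator comes with a prior density $r$ on $\mathbb R^d$. All these objects, including $d$, may depend on $\pi$ and $n$, but not on the sample. A generator of noise level $\sigma$ is

* **modulated** if $\sigma/2\le\sigma_j(z)\le\sigma$;
* **constant-variance** if $\sigma_j(z)\equiv\sigma$;
* **standard** if it is constant-variance, $A(x)$ is diagonal and $r=\mathcal N(0,I)$.

The standard class is the VAE model that Liu and Zheng use for continuous features. Put
$$P(x,z)=\pi(x)Q_x(z),\qquad R(x,z)=r(z)D_z(x),\qquad \Delta=\mathrm{KL}(P\|R).$$
The *gap* $\Delta$ is $E\ell(X)$ minus the population evidence lower bound, so VAE training minimizes it.

We call a sequence of generators **certified** if $n\Delta\to0$. This is weaker than the condition in Liu and Zheng's Theorem 2.2. Their bounds give $|\log(P/R)|\le2a_n$, hence $\Delta=O(a_n^2)$, and they require $a_n=o((n\log p)^{-1/2})$.

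**Theorem 2.1.** *Apply Knockoff+ to any flip-sign statistics, which may also use the codes.*

*(a) $\mathrm{FDR}\le q+\sqrt{n\Delta/2}$.*

*Suppose further that $Y=X^\top\beta+\mathcal N(0,1)$, with independent noise.*

*(b) $\Pr(\hat S\ne\emptyset)\le q+\sqrt{n\Delta/2}+\frac12\sqrt n\,\sigma|\beta|$.*

*(c) If $n\Delta\to0$, $|S|\ge1/q$ and $\sqrt n\,\sigma\min_{j\in S}|\beta_j|\to\infty$, then least squares statistics give $\Pr(S\subset\hat S)\to1$.*

**Proof:** By Pinsker's inequality, drawing the $n$ pairs $(X,Z)$ from $R$ changes the law of all the data by at most $\sqrt{n\Delta/2}$ in total variation. So we work under $R$. Given $Z$, the $2p$ coordinates of $(X,\tilde X)$ are then independent, and $X_j$ and $\tilde X_j$ have the same law. Null swaps preserve the law of $(X,\tilde X,Z,Y)$, which proves (a).

For (b), replace $X^\top\beta$ by $f(Z)^\top\beta$ in the response. This costs at most $n\sigma^2|\beta|^2/2$ in KL divergence. Now every swap preserves the law, so Knockoff+ selects something with probability at most $q$.

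For (c), regress $Y$ on $(X,\tilde X)$ and take $W_j=|\hat\beta_j|-|\hat\beta_{p+j}|$. Given the codes, the design is a matrix of rank at most $p$ plus independent normal entries with variances in $[\sigma^2/4,\sigma^2]$. Projecting off the columns of the first matrix shows that the Gram matrix is at least $(\frac14-o_P(1))n\sigma^2I$. The estimation error is therefore $O_P(1/(\sqrt n\sigma))$. With probability tending to one, $\min_{j\in S}W_j$ is positive and exceeds every null $|W_j|$. It is then an admissible threshold. ∎

## 3 The Smallest Possible Gap

We need some facts about normal laws with constants independent of $d$. Identify a normal law with its log-density $\eta$, dropping the constant term, and put $F(\eta)=\log\int e^\eta$. In the whitened coordinate $g=A^{1/2}(z-m)$ of $\eta$, write a quadratic polynomial as $\xi=b\cdot g+\frac12g^\top Bg+\text{const}$. Define
$$\|\xi\|_\eta^2=|b|^2+\tfrac12\operatorname{tr}B^2,\qquad \theta_\eta(\xi)=\|B\|_{\rm op},\qquad \kappa_\eta(\xi)=12|Bb|^2+3\operatorname{tr}B^4 .$$
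The first and last are the variance and the fourth cumulant of $\xi$. For $\theta<1$, Gaussian integration gives
$$F(\eta+\xi)=F(\eta)+F'(\eta)[\xi]+\sum_{k\ge2}T_k(\xi),\qquad T_k=\tfrac12b^\top B^{k-2}b+\tfrac1{2k}\operatorname{tr}B^k. \tag{1}$$
Here $T_4=\kappa/24$, and $|T_k|\le\theta^{k-4}\kappa/24$ for $k\ge4$.

Also $|T_k|\le(2\|\xi\|)^k$. By polarization, $F''$ and $F'''$ are bounded on a ball of small absolute radius around $\eta$, and the norms at points of this ball are uniformly equivalent. Since $\kappa$ is the squared length of a quadratic map, $\sqrt\kappa$ is Lipschitz on the unit ball.

A polynomial $L$ of degree at most four in normal variables satisfies $\|L\|_4\le9\|L\|_2$, by Nelson's hypercontractivity. The Paley–Zygmund inequality then gives an absolute $c>0$ with
$$\Pr(|L|\ge\tfrac12\|L\|_2)\ge c. \tag{2}$$
For normal densities $Q,Q'$ and $t>0$, taking $L=\log(tQ'/Q)$ yields
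$$\|tQ'-Q\|_1\ge c'\min(1,\|\eta'-\eta\|_\eta). \tag{3}$$

Now consider a sequence of constant-variance generators with $\sigma\to0$. In $L^2(dz)$ put
$$\Psi_x=\sqrt{P(x,\cdot)},\quad\Phi_x=\sqrt{R(x,\cdot)},\quad\varepsilon(x)=\|\Psi_x-\Phi_x\|,\quad H^2=\int\varepsilon^2\le\Delta .$$
We use the following conventions.

* The point $x$ ranges over a compact set. Constants may depend on this set, $\pi$ and $p$.
* $\bar\varepsilon(x)$ is a sum of boundedly many terms $\varepsilon(x+\sigma u)$, with each $u$ bounded and independent of $x$.
* $O_m$ and $o_m$ refer to Lebesgue measure on compact sets, as $O_P$ and $o_P$ refer to probability.

Along a path $x_i=x+i\sigma w$ with $O(1/\sigma)$ steps, Minkowski's inequality gives
$$\sum_i\bar\varepsilon(x_i)=O_m(H/\sigma). \tag{4}$$
We will always have $H=o(\sigma)$. So, outside a set of $x$ of vanishing measure, all errors along a path tend to zero uniformly. We work outside such sets.

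Let $\eta(x)$ correspond to $Q_x$, and put $\xi_v(x)=\eta(x+\sigma v)-\eta(x)$. Write $\theta_v(x)$ and $\kappa_v(x)$ for $\theta$ and $\kappa$ of $\xi_v(x)$ at $\eta(x)$.

**Lemma 3.1.** *For a small absolute constant $v_0$ and $|v|,|w|\le2v_0$, as $\sigma,\bar\varepsilon(x)\to0$,*
$$\int\sqrt{Q_{x+\sigma v}Q_{x+\sigma w}}=e^{-|v-w|^2/8}+o(1), \tag{5}$$
$$\|\xi_v(x)\|_{\eta(x)}\le C_0|v|+o(1),\qquad\|\xi_v(x+\sigma w)-\xi_v(x)\|_{\eta(x)}\le C\bar\varepsilon(x), \tag{6}$$
*where $C_0$ is absolute.*

**Proof:** The form of the decoder gives
$$\Phi_{x+\sigma v}\Phi_{x+\sigma w}=e^{v\cdot w/2}\,\Phi_x\Phi_{x+\sigma(v+w)}=e^{-|v-w|^2/8}\,\Phi_{x+\sigma(v+w)/2}^2. \tag{7}$$
Replacing $\Phi$ by $\Psi$ changes each product by $O(\bar\varepsilon)$ in $L^1$. Integrating gives (5), and (3) then gives the first bound in (6). After the replacement, the first two products are multiples of normal densities, with masses bounded below. Their parameters differ by half of $\xi_v(x+\sigma w)-\xi_v(x)$. Apply (3) again. ∎

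**Theorem 3.2.** *Every sequence of standard generators with $\sigma\to0$ has $\liminf\Delta/\sigma^2>0$.*

**Proof:** Suppose that $\Delta=o(\sigma^2)$ along a subsequence. We show that $X$ is Gaussian.

*Step 1: $\theta_w(x)\le C\bar\varepsilon(x)$ for $v_0/2\le|w|\le v_0$.* Let $u_1=w,u_2,\dots,u_p$ be orthogonal and of equal length, and let $s=(f(z)-x)/\sigma$. Then
$$u_j\cdot s=2\log(\Phi_{x+\sigma u_j}/\Phi_x)+|w|^2/2,\qquad |s|^2=2\log(r/\Phi_x^2)+\text{const}.$$
Define $L_j$ and $L_0$ by the same right sides with $\Psi$ in place of $\Phi$. These are quadratic polynomials in $z$; for $L_0$ this uses the normal prior. By (1) and (6), $L_1,\dots,L_p$ are bounded in $L^2(Q_x)$.

Note that $\int(\Phi_{x'}-\Psi_{x'})^2\Psi_x^{-2}\,dQ_x=\varepsilon(x')^2/\pi(x)$. By Chebyshev's inequality, outside a set of $Q_x$-probability $c/2$, the $L_j$ with $j\ge1$ are bounded and $\Phi/\Psi=1+O(\bar\varepsilon)$ at all $p+1$ points. There the quartic polynomial $\sum_jL_j^2-|w|^2L_0$ is $O(\bar\varepsilon)$. By (2), so is its $L^2$ norm.

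Write $L_j=b_j\cdot g+\frac12\sum_i\lambda_{ji}g_i^2+\text{const}$. The Hermite expansion shows that the $L^2$ norm of a quartic polynomial dominates the Euclidean norm of its monomial coefficients of degrees four and three. Hence
$$\Big\|\sum_j\lambda_j\lambda_j^\top\Big\|_F=O(\bar\varepsilon),\qquad\Big\|\sum_j\lambda_jb_j^\top\Big\|_F=O(\bar\varepsilon).$$
The first bound gives $\lambda_j\to0$. Evaluating (5) by (1) then gives
$$b_j\cdot b_k=u_j\cdot u_k+o(1). \tag{8}$$
The second bound now gives $|\lambda_j|=O(\bar\varepsilon)$, as claimed. The derivation of (8) applies to any two steps with lengths in $[v_0/2,v_0]$.

*Step 2: $X$ is nearly an affine function of $Z$.* Fix $y\ne0$. Put $k=\lceil|y|/(\sigma v_0)\rceil$, $w=y/(k\sigma)$ and $x_i=x+i\sigma w$. By (4), $\sum_{i\le k}\bar\varepsilon(x_i)=o_m(1)$.

In the whitened coordinate $g$ of $Q_x$, let $m_i$ and $A_i$ be the mean and precision of $Q_{x_i}$, and put $\mu_i=m_{i+1}-m_i$. Step 1 gives $A_i=I+o_m(1)$ uniformly, and $\|A_{i+1}-A_i\|_{\rm op}\le C\bar\varepsilon(x_i)$. Taking gradients at $m_i$ in (6) gives
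$$A_{i+1}\mu_i=O(1),\qquad A_{i+1}\mu_i-A_{i-1}\mu_{i-1}=O(\bar\varepsilon(x_i)).$$
Thus $\mu_i=\mu_0+o_m(1)$ uniformly, and $m_k=k(\mu_0+o_m(1))$.

Let $b_j^0$ be the linear coefficient of $\xi_{v_0e_j}(x)$. Define the affine map
$$\mathcal T_x(z)=x+(\sigma/v_0)\,(b_j^0\cdot g)_{j\le p},$$
which does not depend on $y$. By (8), $b_j^0\cdot\mu_0=v_0w_j+o_m(1)$. So under $Q_{x+y}$, the vector $\mathcal T_x(Z)$ has mean $x+y+o_m(1)$ and covariance $O(\sigma^2)$.

Integrate $E_{Q_{x+y}}\min(1,|\mathcal T_x(Z)-x-y|)$ against $\pi(x+y)$, over all $y$ and over $x$ in the unit ball. The integral tends to zero by dominated convergence. Hence there are points $x_\sigma$ with $\mathcal T_{x_\sigma}(Z)-X\to0$ in $P$-probability. Under $R$, the vector $\mathcal T_{x_\sigma}(Z)$ is Gaussian, and $\|P-R\|_1\to0$. So $X$ is a weak limit of Gaussian vectors, a contradiction. ∎

Our two constructions use the following lemma to dispose of tails. Codes have the form $z=(z_0,z')$ with $z_0\in\mathbb R^p$, and $\rho=\sigma^{-\gamma}$ for a small $\gamma>0$. We write $\phi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density. "Negligible" means smaller than every power of $\sigma$.

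**Lemma 3.3.** *Suppose that $d$, $|m(x)|$ and $\|A(x)^{\pm1}\|_{\rm op}$ are bounded by a fixed power of $(1+|x|)/\sigma$. Let a modulated decoder with $|f(z)-z_0|\le\sigma$ be given on a set $\mathcal G$ of codes, and put $\mathcal A=\{z\in\mathcal G,\ |x-z_0|\le\sigma\rho\}$. Suppose that $P(\mathcal A^c)$ is negligible and that*
$$P(x,z)=c(z)D_z(x)e^{w(x,z)},\qquad|w|\le1,\qquad\text{on }\mathcal A.$$
*Set $D_z=\mathcal N(z_0,\sigma^2I)$ outside $\mathcal G$. Then for each $N$ there is a prior with*
$$\Delta\le E_P[(w+e^{-w}-1)1_{\mathcal A}]+O(\sigma^N).$$

**Proof:** Take $r$ proportional to $r_0=c1_{\mathcal G}+\sigma^N\phi_1$. Each $D_z$ gives negligible mass to $|x-z_0|>\sigma\rho$, so $\int r_0\le E_P[e^{-w}1_{\mathcal A}]+O(\sigma^N)$.

On $\mathcal A$ we have $\log(P/r_0D)\le w$. Elsewhere it is at most $\log(P/\sigma^N\phi_1D)$, whose $L^2(P)$ norm is polynomial in $1/\sigma$. By Cauchy–Schwarz, $\mathcal A^c$ contributes at most a negligible amount. Finally use $\log\int r_0\le\int r_0-1$. ∎

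Wherever an encoder is left unspecified below, it is $\mathcal N((x,0),\sigma^2I)$.

Bhattacharyya (1943) found non-Gaussian laws with normal conditionals of non-constant variance. We use this phenomenon by letting the encoder run a noisy Chebyshev recursion.

**Theorem 3.4.** *For every $N$ there are modulated generators with $\Delta=O(\sigma^N)$ as $\sigma\to0$. Moreover $\sigma_j(z)/\sigma\to1$ uniformly.*

**Proof:** For $x\in[-2\rho,2\rho]^p$ put $y=x/(2\rho)$. Norms in this proof are suprema over this cube, and degrees are counted in each variable. Let $M=\lceil\sigma^{-a}\rceil$, $L=16^NM$ and $\tau^2=\sigma^{1/2}$, where $a>0$ is small in terms of $p$.

Define variables $u_\alpha$ for $\alpha\in\{0,\dots,L\}^p$, starting from $u_0=1$. If $j$ is the last index with $\alpha_j>0$, put
$$u_\alpha=\tau g_\alpha+\begin{cases}y_ju_{\alpha-e_j},&\alpha_j=1,\\2y_ju_{\alpha-e_j}-u_{\alpha-2e_j},&\alpha_j\ge2,\end{cases}$$
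with independent standard normal $g_\alpha$. Let $Q_x^0$ be the normal density of $u=(u_\alpha)_{\alpha\ne0}$. Its normalizing constant does not depend on $x$. Its exponent is a negative sum of squares, and each squared term is affine in a single $x_j$.

Solving the recursion gives
$$u_\alpha=t_\alpha(y)+\tau\sum_{\alpha'}p_{\alpha\alpha'}(y)g_{\alpha'},$$
where $t_\alpha$ is the tensor Chebyshev polynomial. Each nonzero $p_{\alpha\alpha'}$ is a product of Chebyshev polynomials, one of them of the second kind. Its degree in $y_j$ is at most $\alpha_j$, and its norm is at most $L$.

For $h=\sum c_\alpha t_\alpha$ put $\langle h,u\rangle=\sum c_\alpha u_\alpha$. Then
$$\log E e^{\langle h,u\rangle}=h+\tau^2V(h),\qquad V(h)=\tfrac12\sum_{\alpha'}\Big(\sum_\alpha c_\alpha p_{\alpha\alpha'}\Big)^2 .$$
The map $V$ at most doubles degrees. Since $|c_\alpha|\le2^p\|h\|$,
$$\|V(h)-V(h')\|\le L^{C(p)}(\|h\|+\|h'\|)\|h-h'\|.$$

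By Jackson's theorem, for every $k$ some $h_0$ of degree $M$ satisfies $\|\ell-h_0\|\le C_kM^{-k}\rho^{C_k}$. Choose $k$ large and then $\gamma$ small, so that $\|\ell-h_0\|=O(\sigma^N)$ and $\|h_0\|=O(\sigma^{-a})$.

Iterate $h_{i+1}=h_0-\tau^2V(h_i)$. For small $a$, induction gives $\|h_{i+1}-h_i\|\le\sigma^{(i+1)/4}$ for $i\le4N$. So $h=h_{4N}$ has degree at most $L$, and
$$w:=\ell-h-\tau^2V(h)=O(\sigma^N).$$

Let the encoder draw $z_0$ from $\mathcal N(x,\sigma^2I)$ and, independently, $u$ from the normal density proportional to $Q_x^0(u)e^{\langle h,u\rangle}$. Then
$$P(x,z)=e^{w}\,e^{\langle h,u\rangle}\,Q_x^0(u)\,\phi_\sigma(z_0-x).$$
As a function of $x$, the product of the last two factors is proportional to a product of normal densities. Take this as $D_z$.

On $\mathcal G=\{|z_0|\le\rho,\ \max|u_\alpha|\le2\}$, the precisions of $D_z$ exceed $\sigma^{-2}$ by $O(L^p/\tau^2)=o(\sigma^{-2})$. Also $f(z)=z_0+O(\sigma^2L^p/\tau^2)=z_0+o(\sigma)$.

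Under the encoder, $u_\alpha$ has mean $t_\alpha+o(1)$ and standard deviation at most $\tau L^{C(p)}$, which is bounded by a positive power of $\sigma$. Since $X$ has all moments, $P(\mathcal A^c)$ is negligible. The recursion and its solution bound the precision and covariance of $u$ polynomially, so Lemma 3.3 applies. ∎

We turn to the intermediate class. Let SOS be the closed convex cone of sums of squares of quadratic forms on $\mathbb R^p$. Tensors carry the Frobenius norm.

**Theorem 3.5.** *Let $\Delta^*(\sigma)$ be the infimum of $\Delta$ over constant-variance generators. Then*
$$\lim_{\sigma\to0}\frac{\Delta^*(\sigma)}{\sigma^8}=\Gamma:=\frac1{432}\min_{k\in\mathrm{SOS}}E\big\|\nabla^4(\ell-k)(X)\big\|^2>0 .$$
*Moreover $H^2\ge c(\pi)\min(\sigma,1)^8$ for every such generator, with $c(\pi)>0$. This last bound needs only a non-Gaussian $\pi$ with $\ell\in C^4$, and it allows $r$ to have any finite mass.*

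**Proof:** If $\Gamma=0$, then $\ell$ is a nonnegative quartic form plus a cubic polynomial. Integrability of $e^\ell$ forces the quartic and cubic parts to vanish, so $X$ is Gaussian. Hence $\Gamma>0$.

*Upper bound.* Write $k\in\mathrm{SOS}$ as $\frac12|M_xx|^2$, where the matrix $M_x$ is linear in $x$, and put $\lambda=\ell-k$. For $|x|\le2\rho$ the encoder draws $z_0=x+y$, where $y$ has the normal density
$$\phi_\sigma(y)\exp\big\{a\cdot y+\tfrac12(C+\sigma^2C_1)[y^2]-\nu(x)\big\},$$
$$a=\tfrac23\nabla\lambda+M_x^\top M_xx,\qquad C=\tfrac13\nabla^2\lambda+M_x^\top M_x .$$
It then draws $z'$ from $\mathcal N(M_xz_0,I)$.

Put $\nu_0=\frac12(|a|^2+\operatorname{tr}C)$ and choose $C_1=\nabla^2\nu_0-\frac16\operatorname{tr}\nabla^4\lambda$, where the trace contracts two indices. For small $\gamma$, the normalizer satisfies $\nu=\sigma^2\nu_0+O(\sigma^4\,\mathrm{poly}(|x|))$, and likewise for its first three derivatives.

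Integration by parts gives the classical Hermite–Obreshkov formula
$$\lambda(x)+\tfrac23\nabla\lambda(x)\cdot y+\tfrac16\nabla^2\lambda(x)[y^2]=\lambda(z_0)-\tfrac13\nabla\lambda(z_0)\cdot y+\mathcal R,$$
$$\mathcal R=\tfrac16\int_0^1t(1-t)^2\,\nabla^4\lambda(x+ty)[y^4]\,dt .$$
Expanding $|z'-M_xz_0|^2$ now shows that $\log P$ is the sum of $-|y|^2/2\sigma^2$, a function that is affine in $x$ for fixed $z$, and
$$w=\mathcal R+\tfrac{\sigma^2}2C_1[y^2]-\{\nu(x)-\nu(z_0)+\nabla\nu(z_0)\cdot y\}+\tfrac{\sigma^4}{24}\operatorname{tr}\operatorname{tr}\nabla^4\lambda(z_0).$$
The first two summands define a constant-variance decoder. On $\mathcal G=\{|z_0|,|z'|\le\rho\}$ it has $f(z)=z_0+O(\sigma^2\mathrm{poly}(\rho))$, and $w\to0$ uniformly on $\mathcal A$. The moment assumption makes $P(\mathcal A^c)$ negligible.

On $\mathcal A$, the ratio $w/\sigma^4$ is dominated by a polynomial in $|x|$ and $|y|/\sigma$. It converges in law to $\frac1{72}\langle\nabla^4\lambda(X),\mathrm{He}_4(G)\rangle$, where $G$ is an independent standard normal vector and $\mathrm{He}_4$ is the fourth Hermite tensor. Lemma 3.3 gives
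$$\limsup\frac{\Delta}{\sigma^8}\le\frac{24}{2\cdot72^2}E\|\nabla^4\lambda\|^2=\frac1{432}E\|\nabla^4\lambda\|^2 .$$

*Lower bound.* We may assume that $\sigma\to0$ and $H=O(\sigma^4)$.

*Step 1: a four-point identity.* Put $\eta_i=\eta(x+i\sigma v)$. Let $J_{ij}=\frac12F(\eta_i)+\frac12F(\eta_j)-F(\frac{\eta_i+\eta_j}2)$, which is minus the logarithm of the affinity in (5). We evaluate
$$\mathcal L=3J_{-1,1}+3J_{0,2}-4J_{-1,0}-16J_{0,1}-4J_{1,2}$$
in two ways.

Let $\xi=\eta_1-\eta_0$ and $\delta_i=\eta_{i+1}-2\eta_i+\eta_{i-1}$, so that $\|\delta_i\|=O(\bar\varepsilon)$. We expand $\mathcal L$ in $\delta_0$ and $\delta_1$. The term of order zero is $\Lambda\psi$, where $\psi(t)=F(\eta_0+t\xi)$ and
$$\Lambda\psi=16\psi(\tfrac12)-\tfrac{23}2[\psi(0)+\psi(1)]+4[\psi(-\tfrac12)+\psi(\tfrac32)]-\tfrac12[\psi(-1)+\psi(2)].$$
The functional $\Lambda$ annihilates cubics, and $\Lambda t^4=\frac32$. By (1), $\Lambda\psi=\frac1{16}\kappa_v(1+O(\theta_v))$, with an absolute implied constant.

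Put $\varphi(t)=F'(\eta_1+t\xi)[\delta_1]$. The term linear in $\delta_1$ is
$$-\tfrac32\varphi(0)+2\varphi(\tfrac12)-\tfrac12\varphi(1)=\tfrac12\varphi'(0)+O(\sup|\varphi'''|).$$
For $k\ge4$ we have $|T_k'(\xi)[\delta]|\le Ck\theta_v^{k-3}\|\delta\|$, so $\varphi'''=O(\theta_v\bar\varepsilon)$. The term in $\delta_0$ is the mirror image, with $\xi$ replaced by $-\xi$. Setting $\chi(x)=F''(\eta_0)[\xi,\delta_0]=O(\bar\varepsilon)$, we obtain
$$\mathcal L=\tfrac1{16}\kappa_v(1+O(\theta_v))+\tfrac12\{\chi(x+\sigma v)-\chi(x)\}+O(\theta_v\bar\varepsilon+\bar\varepsilon^2). \tag{9}$$

For the second evaluation define
$$U(x,h)=e^{|h|^2/2}\langle\Psi_{x-\sigma h},\Psi_{x+\sigma h}\rangle/\pi(x)-1,$$
which is $O(\bar\varepsilon)$ by (7). The value of $J$ for the pair $x\pm\sigma h$ is
$$\tfrac12|h|^2+\tfrac12\ell(x-\sigma h)+\tfrac12\ell(x+\sigma h)-\ell(x)-\log(1+U(x,h)).$$
The terms $|h|^2$ cancel in $\mathcal L$. Writing $U_t(h)=U(x+t\sigma v,h)$, we get
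$$\begin{aligned}\mathcal L={}&\tfrac{\sigma^4}{16}\nabla^4\ell(x)[v^4]-3U_0(v)-3U_1(v)\\&+4U_{-1/2}(\tfrac v2)+16U_{1/2}(\tfrac v2)+4U_{3/2}(\tfrac v2)+o(\sigma^4)+O(\bar\varepsilon^2).\end{aligned} \tag{10}$$
For small $v_0$, comparing (9) and (10) gives
$$\kappa_v(x)\le C(\sigma^4+\bar\varepsilon(x)). \tag{11}$$

*Step 2: $\theta_v(x)=o_m(\sigma)$.* Fix $T>0$ and put $K=\lfloor T/\sigma\rfloor$. For $a\ne0$ and $|i|\le K$, let $t_i=a^\top A(x+i\sigma v)a>0$. By (6) and (4),
$$|t_{i+1}-2t_i+t_{i-1}|\le\omega_it_i,\qquad\omega:=\sum_i\omega_i=O_m(\sigma^3),$$
with $\omega_i$ independent of $a$.

Suppose $t_1\le(1-s)t_0$ with $s\ge2\omega$. Induction gives $t_{i+1}-t_i\le-st_0/2$ for $0\le i<K$, so $t_K>0$ forces $s<2/K$. The same holds for $t_{-1}$, and $t_1+t_{-1}\le(2+\omega)t_0$. Hence
$$\theta_v=\sup_a|t_1/t_0-1|\le3\omega+2/K.$$
The claim follows because $T$ is arbitrary.

*Step 3: $\kappa_v$ is nearly constant in $x$.* Let $|v|,|w|\le v_0$ and $x_i=x+i\sigma w$ for $0\le i\le K$. Put $\vartheta_i=\max(\theta_v(x_i),\theta_w(x_i))$ and $a_i=\sigma^4+\bar\varepsilon(x_i)$. By (6), $\vartheta_{i+1}\le(\vartheta_i+Ca_i)/(1-\vartheta_i)$. Since $\sum a_i=O_m(\sigma^3)$, Step 2 and induction give $\max_i\vartheta_i=o_m(\sigma)$.

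At $x_i$ write $\xi=\xi_v$ and $\zeta=\xi_w$. Then $\xi+\zeta=\xi_{v+w}+O(\bar\varepsilon)$. By (11) and polarization, $\kappa(s\xi+\zeta)\le Ca_i$ for $|s|\le1$. Therefore $|T_k(s\xi+\zeta)|\le C(2\vartheta_i)^{k-4}a_i$ for $k\ge4$.

Markov's inequality for polynomials bounds the fourth derivative in $s$ by $k^8$ times this quantity. Summing over $k\ge5$ gives
$$|\kappa_{\eta(x_{i+1})}(\xi)-\kappa_{\eta(x_i)}(\xi)|\le C\vartheta_ia_i .$$
Replacing $\xi$ by $\xi_v(x_{i+1})$ costs a further $O(a_i^{3/2})$, because $\sqrt\kappa$ is Lipschitz. Summing over the path,
$$\kappa_v(x+K\sigma w)-\kappa_v(x)=o_m(\sigma^4). \tag{12}$$

*Step 4: passage to the limit.* Write $Y_\sigma\rightharpoonup Y$ if, on each compact set, $Y_\sigma$ is the sum of an $o_m(1)$ term and a sequence converging weakly to $Y$ in $L^2$. Such limits are unique, linear and order preserving, and they commute with convergent translations. Any sequence bounded by $C(1+\sigma^{-4}\bar\varepsilon)$ outside sets of vanishing measure has a convergent subsequence.

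Put $E_x=\Psi_x-\Phi_x$. Pass to a subsequence along which, for all rational $h$ and all rational $v$ with $|v|\le v_0$,
$$\sigma^{-4}\kappa_v(x)\rightharpoonup\bar\kappa(v),\qquad\sigma^{-4}e^{|h|^2/2}\langle E_x,\Phi_{x+2\sigma h}\rangle/\pi(x)\rightharpoonup V(x,h).$$
By (12), $\bar\kappa$ does not depend on $x$.

Any finite set of these $v$ lies in a lattice $L^{-1}\mathbb Z^p$ with $L\ge1/v_0$. On this set, (6) gives $\xi_v=\sum_jLv_j\,\xi_{e_j/L}+O(\bar\varepsilon)$. The value of $\kappa$ at this linear combination is an SOS form in $v$, and it differs from $\kappa_v$ by $o_m(\sigma^4)$. The finite set can be any one large enough to determine quartic forms, and the cone is closed and convex. Hence $\bar\kappa(v)=\nabla^4k[v^4]$ for a single $k\in\mathrm{SOS}$.

Expanding $U$ with (7) gives
$$\sigma^{-4}U(x,h)\rightharpoonup\bar U(x,h)=V(x,h)+V(x,-h)-2V(x,0).$$
The difference of translates of $\sigma^{-4}\chi$ in (9) has limit zero. So (9) and (10) yield, for almost every $x$,
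$$6\bar U(x,v)-24\bar U(x,v/2)=\tfrac1{16}\nabla^4(\ell-k)(x)[v^4]. \tag{13}$$

*Step 5: the constant.* Let $E_x'=E_x1\{|E_x|\le\sigma\Phi_x\}$. The function $t^2\log t^2-t^2+1$ is nonnegative and is asymptotic to $2(t-1)^2$ at $t=1$. Therefore
$$\Delta\ge(2-o(1))\int\|E_x'\|^2dx,\qquad H^2\ge\int\|E_x'\|^2dx. \tag{14}$$
Pass to a subsequence with $\sigma^{-8}\int\|E'_x\|^2dx\to\mu^2$.

On the discarded set of codes, the integral of $\Phi_x^2$ is at most $\varepsilon(x)^2/\sigma^2=o_m(1)$. By Cauchy–Schwarz, the integral there of $\Phi_{x+2\sigma h}^2=e^{2|h|^2}\Phi_x\Phi_{x+4\sigma h}$ is also $o_m(1)$. So $E'$ may replace $E$ in the definition of $V$.

By (7), the vectors $e^{|h|^2/2}\Phi_{x+2\sigma h}/\sqrt{\pi(x)}$ have inner products $e^{h\cdot h'}+o_m(1)$. For finitely many rational $h_i$ and bounded, compactly supported functions $c_i$, Cauchy–Schwarz gives
$$E\sum_ic_i(X)V(X,h_i)\le\mu\,\Big\|\sum_ic_i(X)e^{h_i\cdot G-|h_i|^2/2}\Big\|_2 .$$
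By the Riesz representation theorem, $V(x,h)=E[\Omega(x,G)e^{h\cdot G-|h|^2/2}]$ for some $\Omega$ with $\|\Omega(X,G)\|_2\le\mu$. Its Hermite expansion gives symmetric tensors $V_j(x)$ with
$$V(x,h)=\sum_jV_j(x)[h^j],\qquad\sum_jj!\,E\|V_j(X)\|^2\le\mu^2 .$$
Comparing quartic terms in (13) gives $V_4=\frac1{144}\nabla^4(\ell-k)$. Hence
$$\mu^2\ge\frac{24}{144^2}E\|\nabla^4(\ell-k)\|^2\ge\Gamma/2.$$
By (14), $\liminf\Delta/\sigma^8\ge\Gamma$ and $\liminf H^2/\sigma^8\ge\Gamma/2$. The latter bound did not use the mass of $r$.

It remains to treat $\sigma$ that is not small. Append $z''\sim\mathcal N(x,s^2I)$ to the code, multiplying both $P$ and $R$ by $\phi_s(z''-x)$. This preserves $H$ and gives a generator with variance $(\sigma^{-2}+s^{-2})^{-1}$. The noise level can thus be lowered at will, and the bound for all $\sigma$ follows. ∎

## 4 Consequences for Variable Selection

Consider the linear model of Theorem 2.1 with $\beta=b_n\beta^0$, where $b_n>0$ and $\beta^0$ is fixed with at least $1/q$ nonzero entries. Call a sequence of generators *powerless* if $\limsup\Pr(\hat S\ne\emptyset)\le q$ for all flip-sign statistics. Call it *consistent* if $\Pr(S\subset\hat S)\to1$ for some flip-sign statistics.

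**Theorem 4.1.** *Every certified sequence has $\limsup\mathrm{FDR}\le q$. Furthermore:*

*(a) If $b_n=O(1)$, every certified sequence of standard generators is powerless.*

*(b) If $b_n=O(n^{-3/8})$, every certified sequence of constant-variance generators is powerless. If $n^{3/8}b_n\to\infty$, some such sequence is consistent.*

*(c) If $b_n\ge n^{-1/2+\epsilon}$ for some $\epsilon>0$, some certified sequence of modulated generators is consistent.*

**Proof:** For constant-variance generators, certification forces $n\sigma^8\to0$ by Theorem 3.5. For standard generators, Theorem 3.2 then forces $n\sigma^2\to0$. Theorem 2.1(b) gives both negative statements.

For the positive part of (b), choose $\sigma$ with $n\sigma^8\to0$ and $\sqrt n\sigma b_n\to\infty$, and use Theorem 3.5. For (c), take $\sigma=n^{-\epsilon/2}$ and $N>2/\epsilon$ in Theorem 3.4. Parts (a) and (c) of Theorem 2.1 finish the proof. ∎

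Above the noise level $n^{-1/8}$, FDR control can actually fail.

**Theorem 4.2.** *Let $p\ge1/q$. Suppose that, for each $j$, the law of $X_j$ given $X_{-j}$ is non-Gaussian with positive probability. For any constant-variance generators with $n\sigma^8\to\infty$, there are flip-sign statistics, using the codes, whose FDR tends to one under the global null.*

**Proof:** Swap a set of coordinates containing $j$. The new density of $(X,Z)$ has the form $r(x_{-j},z)\phi_\sigma(x_j-f_j(z))$. Apply the last bound of Theorem 3.5 in dimension one for each fixed $x_{-j}$, and then use Fatou's lemma. The squared Hellinger distance between the original and swapped laws is eventually at least $c\min(\sigma,1)^8$. So the $2^p$ swapped versions of the $n$-sample law have pairwise affinities tending to zero.

Among the $2^p$ swapped versions of the observed features, knockoffs and codes, choose the one of largest likelihood, breaking ties lexicographically. Put $W_j=-1$ if it swaps column $j$, and $W_j=1$ otherwise. These statistics have the flip-sign property. The probability of choosing a wrong version is at most the sum of the affinities. Thus all $W_j$ equal one with probability tending to one, and Knockoff+ then selects every feature. ∎

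As an example, take independent features with $\pi(x)\propto\exp(-\sum_jx_j^4)$. An independent copy of $X$ is an exact knockoff, yet every certified standard VAE is powerless. The tensor $\nabla^4\ell=-24\sum_je_j^{\otimes4}$ has nonpositive inner product with $\nabla^4k$ for every $k\in\mathrm{SOS}$. So $k=0$ is optimal, and $\Delta^*(\sigma)\sim\frac43p\,\sigma^8$.

## 5 Discussion and Future Directions

For non-Gaussian features, the standard VAE meets the compatibility requirement only when its knockoffs are too close to the features to be useful. Larger networks and wider codes do not change this. Freeing the prior and the encoder covariance recovers a polynomial detection rate. A vanishing relative modulation of the decoder variances then recovers almost the parametric rate. This offers one possible explanation of the experience of Romano et al. (2018).

Certification is sufficient for FDR control, but it is not necessary for statistics that ignore the code. An encoder could pass $X$ through almost unchanged and let $f$ imitate some other knockoff sampler, at the price of a large gap. Our lower bounds concern the quantity that VAE training minimizes and that the guarantee of Liu and Zheng requires to be small. In particular, for standard generators with $n^{-1/2}\lesssim\sigma\lesssim n^{-1/8}$, we show that certification fails and make no claim about the FDR itself.

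The constructions use knowledge of $\pi$ and non-diagonal encoder covariances. It remains open how well they can be learned from unlabeled data, and how the rates change when $p$ grows with $n$.
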